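\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,times}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\nrm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\begin{document}

\title{The recursive $k$-medians algorithm has a positive breakdown point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single remote observation can carry away a center of the $k$-medians estimator, whose breakdown point is therefore zero. It is shown that the stochastic gradient algorithm designed by Cardot, C\'enac and Monnez for this criterion does not share the defect. For a class of densities containing all Gaussian mixtures, any number of clusters and any distinct starting points, the unmodified algorithm almost surely has a positive breakdown point. The centers stay bounded and separated, and every cluster keeps a positive share of the data, even when the outliers are chosen with knowledge of the whole stream. No trimming is used, and nothing is assumed about the separation of the clusters or the stationary points of the criterion. The tail exponent is sharp: the result holds for Student laws with more than one degree of freedom and fails for the Cauchy law. Finally, for separated spherical Gaussian mixtures, the asymptotic breakdown point is determined within a factor two, uniformly in the dimension. It tends to the best possible value as the separation grows.
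\end{abstract}

\section{Introduction}

Large samples often contain erroneous observations, and there is little opportunity to remove them when the data are processed as they arrive. A clustering method for such samples has to be both recursive and robust. With this aim, Cardot, C\'enac and Monnez (2012) adapted the sequential $k$-means of MacQueen (1967) to the $k$-medians criterion. In their algorithm each observation moves the nearest center towards itself, by a length which does not depend on its distance to that center.

The usual measure of robustness is the breakdown point, the smallest fraction of outliers able to make an estimate arbitrarily large (Donoho and Huber, 1983). It equals $1/2$ for the geometric median (Lopuha\"a and Rousseeuw, 1991). For $k\ge2$ it drops to zero, since the minimizer of the criterion devotes a center to any sufficiently remote point (Garc\'ia-Escudero and Gordaliza, 1999). Cardot et al.\ (2012) acknowledge this weakness. Yet in their experiment with $10\%$ of outliers, the recursive algorithm recovered the groups in at least half of the samples, while the medoid algorithm PAM, which targets the same criterion, was strongly affected. This raises the question of whether the algorithm is more robust than the estimator it was meant to compute.

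\medskip

Existing guarantees are obtained by changing the method. One can trim the sample (Cuesta-Albertos et al., 1997; Gallegos and Ritter, 2005; Br\'echeteau et al., 2021) or use medians of means (Klochkov et al., 2021; Brunet-Saumard et al., 2022). These procedures work on a stored sample and have a parameter that must be matched to the contamination. The closest result is that of Jana et al.\ (2023). Their Lloyd-type algorithm, based on coordinatewise medians, tolerates nearly as many outliers as there are points in the smallest cluster, for separated sub-Gaussian clusters and a suitable initialization. For recursive clustering, the convergence theorems of Pag\`es (1998), Cardot et al.\ (2012) and Dasgupta et al.\ (2022) deal with bounded data without outliers. They also make assumptions on the trajectory or on the stationary set.

\medskip

We prove that the recursive $k$-medians algorithm has a positive breakdown point. Near a nondegenerate local minimum, stability under small perturbations is classical. The difficulty is global, since outliers might lead the centers from one stationary configuration to another, bring two of them together, or starve a cluster and thereby distort the steps. The main tool is a geometric inequality, proved with a projective reflection: \emph{the innermost of any group of remote centers is pulled towards the data}. It concerns a single center, so it can be used however unequal the steps are. We combine it with the differential equation method of stochastic approximation (Kushner and Clark, 1978; Bena\"im, 1999).

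\medskip

Section 2 recalls the algorithm and defines the contamination. The main theorem is stated in Section 3, where the sharpness of its hypotheses is discussed. Section 4 evaluates the breakdown point for Gaussian mixtures. All proofs are in the two appendices.

\section{The stochastic gradient $k$-medians algorithm with contaminated data}

\subsection{Context and definitions}

Let $Z_1,Z_2,\ldots$ be independent copies of a random vector $Z$ of $\R^d$, $d\ge2$, with law $P$ and density $f$. Norms are Euclidean and $k\ge2$ is fixed. For $x=(x^1,\ldots,x^k)\in\R^{dk}$, let $I_r(z;x)$ be the indicator that $x^r$ is the center nearest to $z$, ties going to the smallest index. With the convention $0/0=0$, put
\[
H_r(z;x)=I_r(z;x)\frac{x^r-z}{\nrm{x^r-z}},\qquad h_r(x)=\E H_r(Z;x),\qquad p_r(x)=\E I_r(Z;x).
\]
We write the $k$-medians criterion as
\[
g(x)=\E\Big[\min_r\nrm{Z-x^r}-\nrm{Z}\Big],
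\]
which is bounded on bounded sets without any moment condition. Let $\CD$ be the open set of configurations with $k$ distinct centers. On $\CD$ the gradient of $g$ is $h=(h_1,\ldots,h_k)$, and the stationary set is $\CS=\{x\in\CD: h(x)=0\}$.

The starting point $X_1\in\CD$ is independent of $(Z_n)$, and $N_1^r=1$. Given a stream $Y_1,Y_2,\ldots$, the algorithm of Cardot et al.\ (2012) is
\begin{equation}\label{algo}
X_{n+1}^r=X_n^r-\gamma(N_n^r)H_r(Y_n;X_n),\qquad N_{n+1}^r=N_n^r+I_r(Y_n;X_n),
\end{equation}
where $\gamma(m)=c_\gamma(1+c_\alpha m)^{-\alpha}$, with $c_\gamma,c_\alpha>0$ and $1/2<\alpha\le1$. For every stream, $N_n^r\le n$ and
\begin{equation}\label{sq}
\sum_n\nrm{X_{n+1}-X_n}^2\le\Gamma:=k\sum_m\gamma(m)^2<\infty.
\end{equation}
Each center of the averaged version is a convex combination of past positions of that center. Bounds on the norms of the iterates therefore apply to it as well.

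\subsection{Contaminated streams and breakdown points}

The \emph{clean run} is the one with $Y_n=Z_n$ for all $n$. A stream is \emph{contaminated on} a set $O$ of integers if $Y_n=Z_n$ for $n\notin O$. The outliers $Y_n$, $n\in O$, are arbitrary. Both they and $O$ may depend on $X_1$ and on all the $Z_n$, future ones included. We say that $O$ is \emph{$\eps$-sparse} if
\begin{equation}\label{sparse}
\#\big(O\cap[n,n+n^\alpha)\big)\le\eps n^\alpha\qquad\text{for all }n\ge1 .
\end{equation}
When $\alpha=1$, this holds as soon as the proportion of outliers among the first $n$ observations never exceeds $\eps/2$.

The \emph{breakdown point} $\eps^*$ is the supremum of the $\eps$ for which the iterates are bounded, uniformly over $n$ and over all streams contaminated on $\eps$-sparse sets. It is a function of the clean data, and it is set to zero if the clean run is unbounded.

The first steps are large, so $\eps^*$ depends on the beginning of the run. We also use an asymptotic notion with outliers at random times. Let $O_\eps=\{n:B_n<\eps\}$, where the $B_n$ are uniform on $[0,1]$ and independent of each other, of $X_1$ and of $(Z_n)$. The \emph{asymptotic breakdown point} $\eps_\infty$ is the supremum of the $\eps$ such that, for some $n_0$, the iterates are bounded uniformly over all streams contaminated on $O_\eps\cap[n_0,\infty)$. If $\eps<\eps'$, this set is almost surely $\eps'$-sparse for large $n_0$, by Hoeffding's inequality. Hence $\eps^*\le\eps_\infty$.

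\section{Almost sure robustness of the algorithm}

\subsection{A robustness theorem}

The assumptions bear only on the density of the clean data.
\begin{itemize}
\item[(H1)] The density $f$ is bounded and positive on $\R^d$.
\item[(H2)] There are $\delta>0$, $R_0>0$ and $L\ge1$ such that\\
a) for every unit vector $\theta$, $t\mapsto t^{d+1+\delta}f(t\theta)$ is nonincreasing on $[R_0,\infty)$;\\
b) $f(z)\le f(z')$ whenever $\nrm{z'}\ge R_0$ and $\nrm z\ge L\nrm{z'}$.
\end{itemize}

\begin{thm}\label{main}
Assume (H1) and (H2). Then $\CS$ is a nonempty compact subset of $\CD$. Let $U$ be an open neighborhood of $\CS$ with compact closure in $\CD$, and let $0<\eta<1/2$. There exist $\eps_0>0$, $q_0>0$ and a compact set $K\subset\CD$, nonrandom and independent of $X_1$, and an almost surely finite time $n_0$, with the following property. For every stream contaminated on an $\eps_0$-sparse subset of $[n_0,\infty)$,
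\begin{itemize}
\item[(i)] $X_n\in K$ for all $n\ge n_0$;
\item[(ii)] $N_n^r\ge q_0n$ for all $n\ge n_0$ and all $r$;
\item[(iii)] the set $\{n:X_n\notin U\}$ has lower density at most $\eta$, and upper density at most $\eta$ if $\alpha<1$.
\end{itemize}
In particular, almost surely,
\[
\eps^*\ge\min(\eps_0,n_0^{-\alpha})>0\qquad\text{and}\qquad\eps_\infty\ge\eps_0 .
\]
\end{thm}

By (i), the centers neither escape nor merge, and the $P$-probability of every cell stays bounded below. By (ii), the steps of the different clusters remain comparable, a property which is a hypothesis in Cardot et al.\ (2012). The constant $\eps_0$ comes from a compactness argument and is not explicit. Explicit values are given in Section~\ref{gauss}.

Theorem~\ref{main} also applies to the finite sample replacement model, in which one outlier is enough to break the $k$-medians estimator.

\begin{cor}\label{finite}
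Assume (H1) and (H2). For every $\eta>0$ there are $\eps>0$ and $B<\infty$ such that the following holds for every sample size $N$. Let at most $\eps N$ points of an i.i.d.\ sample be replaced by arbitrary values, after inspection of the sample. Shuffle the result uniformly, start from its first $k$ points, and run \eqref{algo} on the others. With probability at least $1-\eta$, all centers have norm at most $B$ throughout the run.
\end{cor}

\subsection{Comments on the hypotheses}

Conditions (H1) and (H2) are preserved by finite mixtures. They hold for every nondegenerate Gaussian law and every multivariate Student law with $\nu>1$ degrees of freedom. Indeed, as $\nrm z\to\infty$, $\ip{z}{\nabla\log f(z)}$ tends to $-\infty$ in the first case and to $-(d+\nu)$ in the second, which gives (H2a). Both densities decrease with a Mahalanobis distance, which gives (H2b). The components may overlap, and their number need not be $k$.

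Positivity of $f$ excludes cells of probability zero, whose centers offer no resistance to outliers. The exponent $d+1$ in (H2a) is critical, as the case $\nu=1$ shows.

\begin{thm}\label{cauchy}
Let $k=2$ and let $f(z)$ be proportional to $(1+\nrm z^2)^{-(d+1)/2}$. For every $d\ge2$ and every starting point, $\eps^*=\eps_\infty=0$ almost surely.
\end{thm}

Some restriction on the timing of the outliers, such as \eqref{sparse}, is necessary when $\alpha<1$. A burst of $\eps n$ consecutive outliers at time $n$ can move one center by a distance of order $\eps n^{1-\alpha}$. Thus $\alpha=1$ is the only exponent for which a bound on the running proportion of outliers keeps the iterates bounded. With the customary value $\alpha=3/4$, the outliers must be spread out, for instance by shuffling.

\section{The size of the breakdown point for Gaussian mixtures}\label{gauss}

Let $P=\sum_{j=1}^kw_j\,\mathcal N(\mu_j,\sigma^2I_d)$ with positive weights. Put
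\[
\Delta_j=\min_{i\ne j}\nrm{\mu_i-\mu_j},\qquad\Delta=\min_j\Delta_j,\qquad s(t)=\frac{t}{\sqrt{t^2+d\sigma^2}} .
\]
Let $\mathcal R$ be the event that the clean run recovers the components, in the sense that, after relabelling, $\limsup_n\nrm{X_n^r-\mu_r}\le\Delta/4$ for all $r$.

\begin{thm}\label{mixture}
Fix $k$, the weights and $\eta\in(0,1)$. There is $\Delta_0$, independent of $d$ and of the means, such that if $\Delta\ge\Delta_0\sigma$ then, almost surely on $\mathcal R$,
\[
(1-\eta)\min_jw_j\,s(\Delta_j/2)\ \le\ \frac{\eps_\infty}{1-\eps_\infty}\ \le\ (1+\eta)\min_jw_j\,s(\Delta_j).
\]
If $\nrm{X_1^r-\mu_r}\le\Delta/5$ for all $r$, then $\PP(\mathcal R)\ge1-400\,\Gamma/\Delta^2$.
\end{thm}

Since $s(t/2)\ge s(t)/2$, the two bounds differ asymptotically by a factor of at most two. Two regimes appear.

When $\Delta/(\sigma\sqrt d)\to\infty$, the asymptotic breakdown point tends to $w_{\min}/(1+w_{\min})$, which is $1/(k+1)$ for equal weights. No method that keeps a center near each component can do better. At this rate the outliers can form a remote copy of the lightest component, and the data do not tell which of the two is genuine. The algorithm reaches this limit without knowing the contamination level.

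When $\sigma\ll\Delta\ll\sigma\sqrt d$ and the weights are equal, $\eps_\infty$ is of order $\Delta/(k\sigma\sqrt d)$. The components are then almost perfectly separated by hyperplanes, but a small fraction of outliers removes a center. This loss in high dimension has no counterpart for the geometric median.

\section*{Appendix A: Proof of Theorem~\ref{main}}

Steps 1 and 2 describe the field $h$ near infinity and near collisions. Steps 3 and 4 treat the clean run. Step 5 is a deterministic statement about perturbed streams, and Step 6 concludes.

\step{Step 1: the innermost remote center is pulled inwards}

\begin{lem}\label{pull}
Assume (H1) and (H2). There is $A>1$ with the following property. If $M\ge R_0$, $x\in\CD$, $\nrm{x^r}\ge AM$, and no center has its norm in the open interval $(M,\nrm{x^r})$, then $\ip{x^r}{h_r(x)}>0$.
\end{lem}

\begin{proof}
Write $y=x^r$ and $R=\nrm y$, and suppose $R\ge4LM$. Let $V$ be the closed Voronoi cell of $y$. It is convex with nonempty interior, and
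\[
\ip{y}{h_r(x)}=R\int_V\kappa f,\qquad\kappa(z)=\frac{\ip{y}{y-z}}{R\nrm{y-z}}\in[-1,1].
\]
If $\nrm{x^j}\ge R$, the half-space $\{z:\nrm{z-y}\le\nrm{z-x^j}\}$ contains the origin. If $\nrm{x^j}\le M$, it contains every $z$ with
\begin{equation}\label{inner}
2\ip zy-2M\nrm z\ge R^2 .
\end{equation}
Consequently, a point which satisfies \eqref{inner} and lies on a segment joining $0$ to a point of $V$ belongs to $V$. In particular $3y/4\in V$.

Use the coordinates $z=R\theta/v$, with $\nrm\theta=1$ and $v>0$, and put $u=\ip\theta y/R$. Then
\begin{equation}\label{coord}
f(z)\,dz=\frac{W(z)}R\,dv\,d\theta,\quad W(z)=\nrm z^{d+1}f(z),\qquad
\kappa=\frac{v-u}{\sqrt{(v-u)^2+1-u^2}},
\end{equation}
and \eqref{inner} reads $v\le2u-2M/R$. The involution $T(\theta,v)=(\theta,2u-v)$ of $\{0<v<2u\}$ preserves $dv\,d\theta$ and changes the sign of $\kappa$. Define
\[
V^+=V\cap\{u<v<2u\},\quad V^-=V\cap\{2M/R\le v<u\},\quad F=V\cap\{v<2M/R\}.
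\]
Within $V$, the function $\kappa$ is negative only on $V^-\cup F$. If $z\in V^-$, then $Tz$ lies between $0$ and $z$ and satisfies \eqref{inner}. Hence $TV^-\subset V^+$. If $z\in V^+$, then $\nrm z\ge R/2\ge R_0$, and (H2a) gives $W(Tz)\le(2u/v-1)^\delta W(z)$. Changing variables in the integral over $V^-$, we obtain
\[
\int_V\kappa f\ \ge\ \int_{V^+}\kappa\,\big[1-(2u/v-1)^\delta\big]f\ -\ P(F).
\]
Let $B$ be the ball of center $3y/4$ and radius $R/10$. On $B$ we have $u/v=\ip zy/R^2\in[0.65,0.85]$ and $\kappa\ge3/7$. Thus $V\cap B\subset V^+$, and the last integral is at least $c_1P(V\cap B)$, where $c_1=\frac37(1-0.7^\delta)$.

It remains to bound $P(F)$. The set $F$ is covered by the shells $F_i=V\cap\{2^iR<\nrm z\le2^{i+1}R\}$ with $2^i>R/(4M)\ge L$. By convexity, the homothety of center $3y/4$ and ratio $2^{-i}/40$ maps $F_i$ into $V\cap B$. So the volume of $F_i$ is at most $(40\cdot2^i)^d$ times that of $V\cap B$. For $z\in F_i$ and $z'\in B$, (H2a) and then (H2b) give
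\[
f(z)\le(L2^{-i})^{d+1}f(LRz/\nrm z)\le(L2^{-i})^{d+1}f(z').
\]
Therefore $P(F_i)\le40^dL^{d+1}2^{-i}P(V\cap B)$. Summing over $i$,
\[
\int_V\kappa f\ge\big(c_1-8\cdot40^dL^{d+1}M/R\big)P(V\cap B).
\]
Since $P(V\cap B)>0$, this is positive when $R/M$ is large enough.
\end{proof}

\step{Step 2: close centers are not stationary}

Under (H1), $C_0=\sup_a\E\nrm{Z-a}^{-1}$ is finite, because $d\ge2$. By dominated convergence, $h$ and the $p_r$ are continuous on $\CD$. Moreover $p_r>0$ there.

\begin{lem}\label{local}
Assume (H1) and let $x\in\CD$.
\begin{itemize}
\item[a)] $g(x+v)\le g(x)+\ip{h(x)}v+\frac{C_0}2\nrm v^2$ for all $v\in\R^{dk}$.
\item[b)] $\ip{x^r-x^j}{h_r(x)}\le\frac{C_0}2\nrm{x^r-x^j}^2$ for all $r\ne j$.
\item[c)] If $x_m\in\CD$ and $h(x_m)\to0$, every limit point of $(x_m)$ in $\R^{dk}$ lies in $\CS$.
\end{itemize}
\end{lem}

\begin{proof}
Part a) is, up to the constant, the descent inequality of Cardot et al.\ (2012). It follows by keeping the cells of $x$ and using $\nrm{a+b}\le\nrm a+\ip ab/\nrm a+\nrm b^2/(2\nrm a)$. Part b) holds because, on the cell of $x^r$,
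\begin{equation}\label{bis}
\ip{x^r-x^j}{x^r-z}\le\tfrac12\nrm{x^r-x^j}^2 .
\end{equation}

For c), it suffices to exclude a subsequence along which $x_m$ converges and at least two centers tend to the same point $a$. A fixed small ball around $a$ is eventually covered by the cells of the centers tending to $a$. Along a further subsequence, one of them, with index $r$, therefore has $\inf_mp_r(x_m)>0$. Let $j$ be the index of another one. Write $x_m^r-x_m^j=l_me_m$ with $l_m>0$ and $\nrm{e_m}=1$. Then $l_m\to0$, and we may assume $e_m\to e$.

Put $\chi_m=\ip{e_m}{Z-x_m^r}/\nrm{Z-x_m^r}$. By \eqref{bis}, $\chi_m\ge-l_m/(2\nrm{Z-x_m^r})$ on the cell of $x_m^r$. Hence
\[
\E\big[I_r(Z;x_m)|\chi_m|\big]\le-\ip{e_m}{h_r(x_m)}+C_0l_m\longrightarrow0 .
\]
But $\chi_m\to\ip e{Z-a}/\nrm{Z-a}$, which is almost surely nonzero. This forces $p_r(x_m)\to0$, a contradiction.
\end{proof}

Denote by $\rho_1(x)\le\cdots\le\rho_k(x)$ the ordered norms of the centers, and put $\rho_0=0$. Under (H1) and (H2), Lemma~\ref{pull} gives by induction $\rho_j(x)\le A^jR_0$ for $x\in\CS$. With Lemma~\ref{local}c), this proves that $\CS$ is a compact subset of $\CD$.

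\step{Step 3: the clean run is bounded}

In Steps 3 and 4 we condition on $X_1$ and use the filtration generated by the observations. The direction of each move has a law without atoms, so almost surely $X_n\in\CD$ for all $n$.

We show by induction on $j$ that $\sup_n\rho_j(X_n)<\infty$ almost surely. Fix an integer $M\ge R_0$, and let $\tau$ be the first time at which $\rho_{j-1}(X_n)>M$. Put $b=AM+\gamma(1)$ and
\[
\Psi(a)=(\nrm a-b)_+^2,\qquad G(x)=(\rho_j(x)-b)_+^2 .
\]
Let $n<\tau$ and let $r$ be the index of the center of rank $j$ at time $n$. The $j-1$ centers ranked before it have norm at most $b$ at time $n+1$. Since $\nabla\Psi$ is $2$-Lipschitz,
\[
G(X_{n+1})\le\Psi(X_{n+1}^r)\le G(X_n)+\ip{\nabla\Psi(X_n^r)}{X_{n+1}^r-X_n^r}+\nrm{X_{n+1}-X_n}^2 .
\]
The middle term vanishes if $\nrm{X_n^r}\le b$. Otherwise its conditional expectation is negative, by Lemma~\ref{pull}. Thus
\[
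G(X_{n\wedge\tau})-\sum_{m<n\wedge\tau}\nrm{X_{m+1}-X_m}^2
\]
is a supermartingale. By \eqref{sq} it is bounded below, so it converges. Hence $\rho_j(X_n)$ is almost surely bounded on $\{\tau=\infty\}$. Letting $M\to\infty$ completes the induction.

\step{Step 4: a bounded clean run is close to $\CS$ most of the time}

\begin{lem}\label{clean}
Assume (H1). Almost surely on the event that the clean run is bounded, there is a set $J$ of integers of density one such that all limit points of $(X_n)_{n\in J}$ lie in $\CS$. Moreover, for all $r$,
\[
\liminf_nN_n^r/n\ge\liminf_{n\in J}p_r(X_n)>0 .
\]
\end{lem}

\begin{proof}
Let $\tau$ be the exit time from a fixed ball. By Lemma~\ref{local}a), \eqref{sq} and $\gamma(N_n^r)\ge\gamma(n)$,
\[
\E\sum_{n<\tau}\gamma(n)\nrm{h(X_n)}^2<\infty .
\]
Since $\inf_nn\gamma(n)>0$, Kronecker's lemma shows that $n^{-1}\sum_{m\le n}\nrm{h(X_m)}^2\to0$ almost surely on the event considered. So $h(X_n)\to0$ along a set $J$ of density one. By Lemma~\ref{local}c), the limit points along $J$ form a compact subset of $\CS$, on which $p_r$ is bounded below. Finally, $n^{-1}(N_n^r-\sum_{m<n}p_r(X_m))\to0$ by the law of large numbers for martingales with bounded increments.
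\end{proof}

In particular $\CS$ is nonempty under (H1) and (H2). Let $2q=\min_r\min_{\overline U}p_r>0$. Call a time $n$ \emph{good} for a run if $X_n\in\overline U$ and $N_n^r\ge qn$ for all $r$. By Steps 3 and 4, the clean run almost surely has infinitely many good times.

\step{Step 5: a good time is followed by another one}

Fix a sequence of continuous functions $\varphi_i:\R^d\to[0,1]$, $i\ge1$, which determines weak convergence of probability measures. For any sequence $y=(y_m)$ in $\R^d$, put
\[
\Lambda_n(y)=n^{-\alpha}\sum_{i\ge1}2^{-i}\max_{n\le m<n+n^\alpha}\Big|\sum_{l=n}^m\big(\varphi_i(y_l)-\E\varphi_i(Z)\big)\Big| .
\]

\begin{lem}\label{return}
There are $\eps_0>0$, $n_*$, $T_0$ and a compact set $K\subset\CD$ with the following property. Let $n\ge n_*$ be good for a run of \eqref{algo} on a sequence $y$ with $\sup_{m\ge n}\Lambda_m(y)\le2\eps_0$. Then there is a good time $n'\in(n,n+T_0n^\alpha]$ such that $X_m\in K$ for all $m\in[n,n']$, and $X_m\notin U$ for at most a fraction $\eta$ of the $m\in[n,n')$.
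\end{lem}

\begin{proof}
Suppose not. For each $j$ there is then a run, with a good time $n_j\ge j$ and $\sup_{m\ge n_j}\Lambda_m\le1/j$, for which the conclusion fails with $T_0=j$ and
\[
K=K_j=\Big\{x:\ \nrm x\le j,\ \min_{r\ne r'}\|x^r-x^{r'}\|\ge1/j\Big\}.
\]

\emph{Rescaling.} In the $j$th run put $t_m=(m-n_j)/n_j^\alpha$. Let $x_j(\cdot)$ and $n_j\nu_j^r(\cdot)$ interpolate linearly the values $X_m$ and $N_m^r$ at the times $t_m$. With $c=c_\gamma c_\alpha^{-\alpha}$, we have $\gamma(m)\le cm^{-\alpha}$ and $\gamma(m)\sim cm^{-\alpha}$. Hence $x_j$ is $cq^{-\alpha}$-Lipschitz, while $\nu_j^r$ is $1$-Lipschitz with $q\le\nu_j^r(t)\le1+t$. Along a subsequence these functions converge locally uniformly on $[0,\infty)$. Let $x(\cdot)$ be the limit of $x_j$, so that $x(0)\in\overline U$. The rescaled steps $n_j^\alpha\gamma(n_j\nu_j^r(t))$ converge locally uniformly to continuous functions $\lambda_r$ with
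\begin{equation}\label{rates}
\frac c{1+t}\le\lambda_r(t)\le cq^{-\alpha}.
\end{equation}

\emph{The limit equation.} Fix $t$. The indices with $0\le t_m<t$ split into at most $t+1$ consecutive blocks of length at most $\lceil n_j^\alpha\rceil$, each starting before $(1+t)n_j$. The bound on $\Lambda_m$ therefore gives, for every $i$,
\[
n_j^{-\alpha}\sum_{0\le t_m<t}\varphi_i(y_m)\longrightarrow t\,\E\varphi_i(Z).
\]
It follows that the measures $n_j^{-\alpha}\sum_m\delta_{(t_m,y_m)}$ converge weakly to $dt\otimes P$ on bounded time intervals.

The functions $H_r$ and $I_r$ are bounded. They are jointly continuous at $(z,x)$ whenever $x\in\CD$ and $z$ is neither a center nor on a bisector, and the excluded $z$ form a $P$-null set. By the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5), we can pass to the limit in the summed form of \eqref{algo}. As long as $x(\cdot)$ stays in $\CD$, this yields
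\begin{equation}\label{ode}
\dot x^r=-\lambda_r(t)h_r(x),\qquad
\frac{N^r_{n_j+\lfloor tn_j^\alpha\rfloor}-N^r_{n_j}}{n_j^\alpha}\longrightarrow\int_0^tp_r(x(t'))\,dt' .
\end{equation}

\emph{Behavior of the limit.} By Lemma~\ref{local}b) and \eqref{rates},
\[
\frac d{dt}\|x^r-x^{r'}\|^2\ge-2C_0cq^{-\alpha}\|x^r-x^{r'}\|^2 .
\]
So $x(\cdot)$ never leaves $\CD$, and \eqref{ode} holds for all $t$.

The path is bounded, by the argument of Step 3. Indeed, suppose $\rho_{i-1}(x(t))\le M$ for all $t$, with $M\ge R_0$. When $\rho_i(x(t))>AM$, the function $\rho_i(x(\cdot))$ is locally bounded above by the norm of the center which has rank $i$ at time $t$, with equality at $t$. By Lemma~\ref{pull} its upper right derivative is negative. Thus $\rho_i(x(t))\le\max\{AM,\rho_i(x(0))\}$ for all $t$.

Lemma~\ref{local}a) and \eqref{rates} now give $\int_0^\infty\nrm{h(x(t))}^2(1+t)^{-1}dt<\infty$. Hence $t^{-1}\int_0^t\nrm{h(x(t'))}^2dt'\to0$. By Lemma~\ref{local}c), $\nrm h$ is bounded away from zero on bounded subsets of $\CD\setminus U$. The fraction of $[0,t]$ spent in $U$ therefore tends to one.

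Choose $t>0$ such that $x(t)\in U$ and this fraction exceeds $1-\eta>1/2$. Then $\int_0^tp_r(x(t'))\,dt'>qt$ for all $r$. Since $U$ is open and the convergence is uniform on $[0,t]$, the time $n'=n_j+\lfloor tn_j^\alpha\rfloor$ satisfies all the conclusions for large $j$. This is a contradiction.
\end{proof}

\step{Step 6: conclusion}

By Hoeffding's inequality, the Borel--Cantelli lemma and dominated convergence in $i$, $\Lambda_n((Z_m))\to0$ almost surely. Let $n_0\ge n_*$ be the first good time of the clean run from which $\Lambda_n((Z_m))$ stays at most $\eps_0$. It is almost surely finite.

Contamination on an $\eps_0$-sparse subset of $[n_0,\infty)$ leaves the state at time $n_0$ unchanged and increases each $\Lambda_n$ by at most $\eps_0$. Lemma~\ref{return} can thus be applied repeatedly. This gives (i), and (ii) with $q_0=q/(1+T_0)$. It gives the bound in (iii) along the successive good times, whose gaps are $o(n)$ when $\alpha<1$. Finally, an $\eps$-sparse set with $\eps\le n_0^{-\alpha}$ contains no integer smaller than $n_0$, which proves the bound on $\eps^*$. The bound on $\eps_\infty$ follows from the sparsity of the tails of $O_\eps$ for $\eps<\eps_0$. \qed

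\step{Proof of Corollary~\ref{finite}}

The shuffled clean sample is i.i.d., and we extend it to an infinite stream. Choose $n_1$ and $B\ge\max_K\nrm x$ such that, with probability at least $1-\eta/2$, we have $n_0\le n_1$ and $\nrm{X_n}\le B$ for $n\le n_0$ in the clean run.

The positions of the outliers are contained in a uniformly distributed subset of size $\lfloor\eps N\rfloor$. This subset meets the first $k+n_1$ positions with probability at most $(k+n_1)\eps$. Let $\eps\le\eps_0/4$. By Markov's inequality and Hoeffding's (1963) inequality for sampling without replacement, the window $[n,n+n^\alpha)$ contains more than $\eps_0n^\alpha$ outliers with probability at most
\[
\min\big\{2\eps/\eps_0,\ \exp(-\eps_0^2n^\alpha/4)\big\}.
\]
The sum of these bounds does not depend on $N$ and tends to zero with $\eps$. Theorem~\ref{main} holds simultaneously for all sparse sets, so a union bound concludes. \qed

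\section*{Appendix B: Proofs of Theorems~\ref{cauchy} and \ref{mixture}}

Steps 1 and 2 use only (H1). Let $\eps\in(0,1)$ be rational and $\beta=\eps/(1-\eps)$. We work on the following event, which has probability one by Hoeffding's inequality. For all rational $\eps$ and $\tau>0$, as $n\to\infty$, the proportion of $O_\eps$ in $[n,n+\tau n^\alpha)$ tends to $\eps$, and the empirical law of the other $Z_m$ in this block tends weakly to $P$.

\step{Step 1: trapping the centers}

Let $Q=\prod_r\overline B(\xi^r,b_r)\subset\CD$ be a product of closed balls, let $0<a_r<b_r$, and put $e_r(x)=(x^r-\xi^r)/\nrm{x^r-\xi^r}$. We consider two situations for the outliers on $O_\eps$.
\begin{itemize}
\item[(a)] They are arbitrary, and $\ip{e_r(x)}{h_r(x)}>\beta$ whenever $x\in Q$ and $\nrm{x^r-\xi^r}\ge a_r$.
\item[(b)] They are dealt to the centers periodically, with rational frequencies $\psi_r$ of sum one, and $\nrm{h_r}<\beta\psi_r$ on $Q$. An outlier dealt to center $r$ is placed very close to it, in the direction of $\xi^r$.
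\end{itemize}

\begin{lem}\label{trap}
In both situations, for every $q>0$ there is $n_1$ with the following property. If $\nrm{X_n^r-\xi^r}\le3b_r/4$ and $N_n^r\ge qn$ for all $r$ at some time $n\ge n_1$, then $X_m\in Q$ for all $m\ge n$. Moreover $\liminf_mN_m^r/m>0$ and $\limsup_m\nrm{X_m^r-\xi^r}\le2a_r$.
\end{lem}

\begin{proof}
We may assume $2q\le(1-\eps)\min_r\min_Qp_r$. Consider a block of $\ell=\lceil\tau n^\alpha\rceil$ steps, starting at a large time $n$ with $X_n=x\in Q$ and $N_n^r\ge qn$ for all $r$. The numbers $\omega_r=\ell\gamma(N_n^r)$ lie in $[c_2\tau,C_2\tau]$ for positive constants $c_2,C_2$. During the block, center $r$ moves by at most $\omega_r$ and its step changes by a factor $1+O(\tau)$. Hence
\begin{align*}
X_{n+\ell}^r-x^r&=-\omega_r\big[(1-\eps)h_r(x)-v_r+o(1)\big],\\
N^r_{n+\ell}-N_n^r&\ge\ell\big[(1-\eps)p_r(x)-o(1)\big],
\end{align*}
where $\ell v_r$ is the sum of the unit directions in which outliers move center $r$. Here $o(1)$ refers to $n\to\infty$ followed by $\tau\to0$, and it is uniform in $x$ and in the outliers. Otherwise we could extract $\tau_j\to0$, $x_j\to x\in Q$ and blocks whose clean empirical laws tend to $P$, and contradict the almost everywhere continuity of $H_r$ and $I_r$ used in Lemma~\ref{return}.

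Suppose $\nrm{x^r-\xi^r}\ge a_r$. In situation (a), $\nrm{v_r}\le\eps+o(1)$. In situation (b), $v_r=-\eps\psi_re_r(x)+o(1)$. By compactness, the component along $e_r(x)$ of the first bracket is bounded below by a positive constant. For fixed small $\tau$ and large $n$, the distance to $\xi^r$ thus decreases over the block by at least $c_3\tau$, with $c_3>0$. If instead $\nrm{x^r-\xi^r}<a_r$, it ends below $a_r+C_2\tau$. In both cases $N^r_{n+\ell}\ge q(n+\ell)$. Taking $2C_2\tau<\min_r\min(a_r,b_r/4,b_r-a_r)$, the lemma follows by induction on the blocks.
\end{proof}

\step{Step 2: steering the centers}

\begin{lem}\label{steer}
Almost surely on the event that the clean run is bounded, the following holds. If one of its limit points is the origin of an unbounded continuous path $\xi:[0,\infty)\to\CD$ along which $\sum_r\nrm{h_r}<\beta$, then $\eps_\infty\le\eps$.
\end{lem}

\begin{proof}
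On each compact portion of the path, uniform continuity gives a radius $b>0$ such that situation (b) can be arranged around every point, with all $b_r=b$. Choose successive targets along the path, starting from $\xi(0)$, so that each lies within a quarter of the radius attached to the next one.

By Lemma~\ref{clean}, the hypotheses of Lemma~\ref{trap} hold for the first target at arbitrarily late times of the clean run. Start the contamination at one of these times. The $a_r$ are arbitrary in situation (b), so the centers eventually stay as close to the target as we wish, with $N_m^r/m$ bounded below. At a late enough time the hypotheses hold for the next target, and we switch to it. Continuing in this way produces an unbounded run, contaminated on an arbitrarily late part of $O_\eps$.
\end{proof}

\step{Step 3: proof of Theorem~\ref{cauchy}}

Let $e$ be a unit vector, $b\in\R$ and $t=b+\sqrt{1+b^2}$. The half-space $\Pi=\{z:\ip ze>b\}$ consists of the points closer to $te$ than to $-e/t$. Use the coordinates of Lemma~\ref{pull} with the origin moved to $-e/t$:
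\[
z=-e/t+R\theta/v,\qquad R=t+1/t,\qquad u=\ip\theta e .
\]
Then $\Pi=\{0<v<2u\}$ and $1+\nrm z^2=R(v^2-2uv+Rt)/(tv^2)$. The density of $P$ with respect to $dv\,d\theta$ is therefore proportional to $(v^2-2uv+Rt)^{-(d+1)/2}$, which is invariant under $v\mapsto2u-v$. By \eqref{coord}, $\ip e{te-z}/\nrm{te-z}$ changes sign under this map. Together with the rotational symmetry about $e$, this gives
\[
\int_\Pi\frac{te-z}{\nrm{te-z}}\,f(z)\,dz=0 .
\]
The function $a\mapsto\int_\Pi(\nrm{z-a}-\nrm z)f(z)\,dz$ is strictly convex, so $te$ is its only stationary point. Applying this to both sides of a bisector, we find
\[
\CS=\Big\{\big((b-\sqrt{1+b^2})\,e,\ (b+\sqrt{1+b^2})\,e\big):\ b\in\R,\ \nrm e=1\Big\}.
\]
Every point of $\CS$ is thus the origin of an unbounded path along which $h=0$.

If the clean run is unbounded, there is nothing to prove. Otherwise it has a limit point in $\CS$ by Lemma~\ref{clean}, and Lemma~\ref{steer} applies to every rational $\eps>0$. \qed

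\step{Step 4: the lower bound in Theorem~\ref{mixture}}

By scaling, take $\sigma=1$. Let $P_j$ and $\E_j$ refer to component $j$. For $x\in\CD$ put
\[
t_{jr}=\nrm{x^r-\mu_j},\quad\pi_{jr}=\E_jI_r(Z;x),\quad h_{jr}=\E_jH_r(Z;x),\quad\Theta_r=\frac{x^r-Z}{\nrm{x^r-Z}},
\]
so that $h_r=\sum_jw_jh_{jr}$.

We need two estimates. Let $m=(t_{jr}^2+d)^{1/2}=(\E_j\nrm{x^r-Z}^2)^{1/2}$. For a unit vector $e$,
\[
\big|\ip e{\Theta_r-(x^r-\mu_j)/m}\big|\le\frac{\big|m-\nrm{x^r-Z}\big|+|\ip e{Z-\mu_j}|}m .
\]
The variance of $\nrm{x^r-Z}$ under $P_j$ is at most one by the Gaussian Poincar\'e inequality, so $\E_j(m-\nrm{x^r-Z})^2\le2$. By the Cauchy--Schwarz inequality, for every event $E$,
\begin{equation}\label{g1}
\Big\|\E_j[1_E\Theta_r]-P_j(E)\frac{x^r-\mu_j}m\Big\|\le\frac{3\sqrt{P_j(E)}}m .
\end{equation}
Next, if $t_{jr}>t_{jr'}$, the bisector of $x^r$ and $x^{r'}$ is at distance at least $(t_{jr}-t_{jr'})/2$ from $\mu_j$. Hence
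\begin{equation}\label{g2}
\pi_{jr}\le\exp\big(-(t_{jr}-t_{jr'})^2/8\big).
\end{equation}

From now on, $o(\cdot)$ refers to $\Delta\to\infty$, uniformly in $d$ and in the means. Call a quantity \emph{negligible} if it is $o(s(\Delta))$. The function $s$ is increasing and concave, and $d^{-1/2}\le2s(\Delta)$ for $\Delta\ge1$. So \eqref{g1} implies, for any fixed $c>0$,
\begin{equation}\label{g3}
P_j(E)\le k\,e^{-c\max(t_{jr},\Delta)^2}\quad\Longrightarrow\quad\E_j[1_E\Theta_r]\text{ is negligible.}
\end{equation}

Fix $0<a<b<1/2$ and let $x\in Q=\prod_r\overline B(\mu_r,b\Delta_r)$. For $j\ne r$ we have
\[
t_{jr}-t_{jj}\ge(1-2b)\nrm{\mu_j-\mu_r},\qquad\max(t_{jr},\Delta)\le2\nrm{\mu_j-\mu_r}.
\]
By \eqref{g2} and \eqref{g3}, $h_{jr}$ is negligible for $j\ne r$, and $\pi_{rr}\to1$. Using \eqref{g1} with $j=r$, we obtain
\begin{equation}\label{radial}
\ip{\frac{x^r-\mu_r}{t_{rr}}}{h_r(x)}\ge(1-o(1))\,w_rs(t_{rr})\qquad\text{if }x\in Q\text{ and }t_{rr}\ge a\Delta .
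\end{equation}

Take $2/5<a<b<1/2$. On $\mathcal R$, Lemma~\ref{clean} shows that the clean run eventually satisfies the hypotheses of Lemma~\ref{trap}, with $\xi^r=\mu_r$, $a_r=a\Delta_r$ and $b_r=b\Delta_r$. By \eqref{radial}, situation (a) holds whenever $\beta<(1-o(1))\min_rw_rs(a\Delta_r)$. Since $s(a\Delta_r)\ge2a\,s(\Delta_r/2)$, the lower bound follows on taking $a$ close to $1/2$.

For the probability of $\mathcal R$, consider $\sum_r(\nrm{X_n^r-\mu_r}-\Delta/5)_+^2$, stopped when some $\nrm{X_n^r-\mu_r}$ first exceeds $\Delta/4$. It starts at zero. By \eqref{radial} with $a=1/5$ and $b=1/4$, and the expansion in Step 3 of Appendix A, its expectation never exceeds $\Gamma$. Its value at the stopping time is at least $(\Delta/20)^2$, so stopping has probability at most $400\,\Gamma/\Delta^2$.

\step{Step 5: the upper bound in Theorem~\ref{mixture}}

Suppose that $w_js(\Delta_j)$ is smallest for $j=1$, and fix $0<a\le\frac13\sin(\pi/k)$ with $a<1/4$. On $\mathcal R$, the clean run has a limit point $\xi\in\CS$ by Lemma~\ref{clean}. By \eqref{radial}, $\nrm{\xi^r-\mu_r}\le a\Delta$ for all $r$ when $\Delta$ is large.

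There is a unit vector $e$ with $\ip e{\mu_j-\mu_1}\le\cos(\pi/k)\nrm{\mu_j-\mu_1}$ for all $j\ne1$. To find one, project these $k-1$ vectors on a plane and bisect the largest angular gap. Consider the path
\[
x^1=\xi^1+\lambda e\quad(\lambda\ge0),\qquad x^r=\xi^r\quad(r\ne1).
\]
Along it, $t_{jj}\le a\Delta$ and $t_{jr}\ge2a\Delta$ whenever $j\ne1$ and $r\ne j$. So the path stays in $\CD$, and these $h_{jr}$ are negligible by \eqref{g2} and \eqref{g3}.

For $r\ne1$, the same two estimates show that $h_{rr}$ differs negligibly from $\E_r\Theta_r$, which is constant along the path. At $\lambda=0$ we have $h_r=0$, and all $h_{jr}$ with $j\ne r$ are negligible by Step 4. Hence $h_{rr}$ is negligible at $\lambda=0$, and therefore along the whole path. Only the first component remains:
\[
\sum_r\nrm{h_r}\le w_1\sum_r\nrm{h_{1r}}+o(s(\Delta)).
\]

If $d\le\Delta$, we use $\sum_r\nrm{h_{1r}}\le1=(1+o(1))s(\Delta_1)$. If $d>\Delta$, then $d^{-1/2}$ is negligible. One of the fixed centers is within $(1+a)\Delta_1$ of $\mu_1$. By \eqref{g2} and \eqref{g3}, the terms $h_{1r}$ with $t_{1r}\ge(1+2a)\Delta_1$ are thus negligible. By \eqref{g1}, the norms of the others add up to at most $(1+2a)s(\Delta_1)+3kd^{-1/2}$. In both cases, uniformly along the path,
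\[
\sum_r\nrm{h_r}\le(1+2a+o(1))\,w_1s(\Delta_1).
\]
Taking $a$ small and applying Lemma~\ref{steer} gives the upper bound. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68.

Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

Br\'echeteau, C., Fischer, A. and Levrard, C. (2021). Robust Bregman clustering. \emph{Ann. Statist.} 49. arXiv:1812.04356.

Brunet-Saumard, C., Genetay, E. and Saumard, A. (2022). K-bMOM: a robust Lloyd-type clustering algorithm based on bootstrap median-of-means. \emph{Comput. Statist. Data Anal.} 167. arXiv:2002.03899.

Cardot, H., C\'enac, P. and Monnez, J.-M. (2012). A fast and recursive algorithm for clustering large datasets with $k$-medians. \emph{Comput. Statist. Data Anal.} 56, 1434--1449. arXiv:1101.4179.

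Cuesta-Albertos, J. A., Gordaliza, A. and Matr\'an, C. (1997). Trimmed $k$-means: an attempt to robustify quantizers. \emph{Ann. Statist.} 25, 553--576.

Dasgupta, S., Mahajan, G. and So, G. (2022). Convergence of online $k$-means. arXiv:2202.10640.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184.

Gallegos, M. T. and Ritter, G. (2005). A robust method for cluster analysis. \emph{Ann. Statist.} 33, 347--380.

Garc\'ia-Escudero, L. A. and Gordaliza, A. (1999). Robustness properties of $k$ means and trimmed $k$ means. \emph{J. Amer. Statist. Assoc.} 94, 956--969.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Jana, S., Yang, K. and Kulkarni, S. (2023). Adversarially robust clustering with optimality guarantees. arXiv:2306.09977.

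Klochkov, Y., Kroshnin, A. and Zhivotovskiy, N. (2021). Robust $k$-means clustering for distributions with two moments. \emph{Ann. Statist.} 49, 2206--2230.

Kushner, H. J. and Clark, D. S. (1978). \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer.

Lopuha\"a, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. \emph{Ann. Statist.} 19, 229--248.

MacQueen, J. (1967). Some methods for classification and analysis of multivariate observations. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 281--297.

Pag\`es, G. (1998). A space quantization method for numerical integration. \emph{J. Comput. Appl. Math.} 89, 1--38.

\endgroup
\end{document}
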